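# Can You Count on Learning Whether Your Machine Is Better? A Krein Criterion for Additive Judgment Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker (DM) who supervises a machine often sees the outcome of a task only if she acts on it, and she may not act merely to learn. We ask when she is nonetheless certain to find out whether the machine is better. Our DM is fully Bayesian. Her judgment is a score, equal to a latent assessment plus independent noise with a known density. The joint law of the assessment, the machine's prescription and the outcome is unknown and arbitrary, except that high enough scores warrant action. For noise of finite variance, we prove that she learns almost surely under every prior if and only if the noise satisfies Krein's condition: the logarithmic integral of its characteristic function diverges. Her decisions then also become optimal. Gaussian and logistic noise satisfy the condition, while Laplace and uniform noise do not. We also determine her worst-case regret over $T$ tasks when assessments are bounded and acting is known to be optimal above a given cutoff. It is $T^{1/2+o(1)}$ for Gaussian noise and $T^{1-\omega/2+o(1)}$ for logistic noise, where $\omega\in(0,1)$ is a ratio of elliptic integrals. For Laplace noise it is linear if the cutoff exceeds the lowest possible assessment.

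*Key words:* human-in-the-loop, verification bias, exploration-free learning, selective labels, Krein condition

## 1. Introduction

A radiologist who orders a biopsy learns whether it was needed. If she sends the patient home, she may never find out. Nor may she order a biopsy just to test the algorithm that assists her. De Véricourt and Gurkan (2022) call these two constraints *verification bias* and *exploration-free* decisions. They show that a DM who is subject to both can remain undecided forever about a better machine, or come to trust a worse one.

Their DM disregards unverified tasks. Once she accounts for them, she always learns (their Proposition 1). This remedy works in a model with two machine types, where the DM knows her own accuracy and her errors are independent of the machine's given the outcome. Agreement between the two is then evidence of the machine's quality. In practice, a human and a machine examine the same case, and they may agree because they make the same mistake.

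The underlying question thus remains open. If the DM reasons correctly but knows little about the machine, herself, or how their errors are related, can routine use tell her who is better?

We answer this question for a DM whose judgment is graded and noisy, as in signal detection theory. She forms a score $H=Z+\varepsilon$, where $Z$ is a latent assessment and $\varepsilon$ is independent noise with known density $\varphi$. Our only restriction on the joint law of $Z$, the machine's prescription and the outcome is that high enough scores warrant action. She need not know how high. Learning is governed by

$$K(\varphi)\triangleq\int_{-\infty}^{\infty}\frac{-\log|\hat\varphi(\lambda)|}{1+\lambda^2}\,d\lambda\in[0,\infty],\qquad \hat\varphi(\lambda)\triangleq\int e^{-i\lambda x}\varphi(x)\,dx. \tag{1}$$

If $K(\varphi)=\infty$, then under every prior the DM almost surely learns who is better, and how best to combine her score with the machine's prescription (Theorem 1). If $K(\varphi)<\infty$ and the noise has finite variance, there are a better and a worse machine that she never tells apart, although she knows her own accuracy (Theorem 2). Divergence of (1) has the form of Krein's condition, under which the past of a stationary process determines its future. Here the verified scores play the role of the past.

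We then quantify the cost of never exploring, for bounded assessments and a known cutoff above which acting is optimal (Theorem 3). With Gaussian noise, worst-case regret exceeds that of the best exploring policy by only a factor $T^{o(1)}$. With logistic noise, the factor is a power of $T$, whose exponent we compute.

Section 2 discusses earlier work and Section 3 sets out the model. Section 4 contains two benchmarks, Section 5 the criterion and Section 6 the rates. We draw implications in Section 7, and allow for a forward-looking DM and for unknown noise in Section 8. Proofs are in the appendices.

## 2. Literature Review

We take the question, the threshold decision rule and the two constraints on learning from de Véricourt and Gurkan (2022). Their conclusion raises the cases of many machine types and of a DM who is unsure of her own accuracy. We allow both, together with dependent errors. Unlike theirs, our DM has a continuous signal and uses all of her information.

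Our work also belongs to the study of greedy learning. Known guarantees for myopic policies with covariates rely on parametric rewards (Woodroofe 1979, Kannan et al. 2018, Bastani et al. 2021, Kim and Oh 2024). The closest general result is that of Slivkins et al. (2025). For finite model classes, they show that the greedy algorithm fails exactly when there is a *decoy*, an alternative model that matches the truth on the data generated by its own optimal policy, which is in fact suboptimal. Their extension to infinite classes concerns finitely many arms and requires a margin. They observe that success in contextual problems appears to need a parametric structure. Our failure example is a Bayesian analogue of a decoy. Our positive result concerns an infinite-dimensional class with a continuum of contexts.

In economics, incomplete learning goes back to Rothschild (1974) and Easley and Kiefer (1988). Aghion et al. (1991) note that analytic payoffs allow local observations to be extrapolated. Smith and Sørensen (2000) tie complete social learning to unbounded private beliefs. We assume a weak, one-sided form of that property, and it does not suffice in our setting.

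The selective labels literature compares humans and algorithms using data censored by human decisions (Lakkaraju et al. 2017). The idea that noise in a score can stand in for randomization is developed by Eckles et al. (2020) for regression discontinuity designs. They note that Gaussian noise gives point identification and binomial noise does not. Their cutoff is exogenous, whereas ours moves with the DM's beliefs, and we give a necessary and sufficient condition on additive noise of finite variance. Harmonic measure is known to govern the stability of analytic continuation (Trefethen 2020) and the minimax risk of static extrapolation (*Extrapolation beyond overlap* 2027). We use it to determine the regret of an exploration-free learner.

Finally, the logarithmic integral is classical (Paley and Wiener 1934, Krein 1945, Koosis 1988). So are Doob's (1949) martingale approach to consistency and the comparison with a posterior draw (Russo and Van Roy 2014). Our logistic lower bound borrows the idea behind Ganelius's Faber rational functions (see Rubin et al. 2022). We claim no novelty for these tools.

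## 3. Model Description

### 3.1. Single Decision Task

A task has outcome $\Theta\in\{0,1\}$, where $\Theta=1$ means that action is required. Acting pays $\Theta-r$ for a fixed $r\in(0,1)$, and not acting pays zero. Before deciding, the DM sees the machine's prescription $M\in\{+,-\}$ and her own score $H\in\mathbb R$.

**Noisy Judgment:** We have $H=Z+\varepsilon$, where $\varepsilon$ is independent of $(Z,M,\Theta)$ and has known density $\varphi$. The DM does not observe $Z$.

A *type* $\Gamma$ is any probability law of $(Z,M,\Theta)$. For $m\in\{+,-\}$, define

$$\mu_m(dz)\triangleq\mathbb P^\Gamma(Z\in dz,M=m),\qquad \sigma_m(dz)\triangleq\mathbb E^\Gamma\big[(\Theta-r)1_{\{Z\in dz,M=m\}}\big],$$

$$p_m\triangleq\mu_m*\varphi,\qquad g_m\triangleq\sigma_m*\varphi .$$

Thus $p_m$ is the density of the signals, and $\mathbb P^\Gamma(\Theta=1\mid H=h,M=m)=r+g_m(h)/p_m(h)$. We view $p=(p_+,p_-)$ and $g=(g_+,g_-)$ as elements of $L^1$, with norm $\|g\|=\sum_m\int|g_m|$. Both are continuous functions of $\Gamma$ under weak convergence.

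The payoffs from following the machine, from the best use of the score alone, and from the best use of both are

$$V^{\mathsf M}=\int g_+,\qquad V^{\mathsf H}=\int(g_++g_-)^+,\qquad V^*=\sum_m\int (g_m)^+,$$

where $x^+=\max(x,0)$. The machine is *better* if $\Delta\triangleq V^{\mathsf M}-V^{\mathsf H}>0$.

**Informativeness:** A type is *informative* if there is an integer $n\ge1$ such that, for both $m$,

$$g_m\ge p_m/n\quad\text{a.e. on }(n,\infty). \tag{2}$$

In words, a high enough score warrants action whatever the machine says. The integer $n$ may depend on the type.

### 3.2. Repeated Tasks and Learning

The type is drawn once from the DM's prior. Given $\Gamma$, tasks $t=1,2,\dots$ are i.i.d. A prior is *admissible* if it gives probability one to informative types.

**Verification Bias:** The DM always observes $(H_t,M_t)$. She observes $\Theta_t$ exactly when she acts.

Let $\mathcal F_t$ be her information after $t$ tasks, completed by null sets. For $t\le\infty$, write

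$$g^t\triangleq\mathbb E[g\mid\mathcal F_t],\qquad p^t\triangleq\mathbb E[p\mid\mathcal F_t],\qquad b_t\triangleq\mathbb P(\Delta>0\mid\mathcal F_t).$$

Her expected payoff from acting on task $t$ is $g^{t-1}_{M_t}(H_t)/p^{t-1}_{M_t}(H_t)$.

**Exploration-Free:** The DM acts on task $t$ if and only if $g^{t-1}_{M_t}(H_t)\ge0$.

She *learns who is better* if $b_t\to1_{\{\Delta>0\}}$ almost surely. Almost-sure statements refer to the joint law of the type and the tasks. They therefore hold under almost every type, including every type with positive prior probability.

## 4. Benchmarks

### 4.1. What Verified Tasks Reveal

We first record what the DM learns regardless of the noise.

**Lemma 1.** *Consider any prior, and any policy that acts whenever $g^{t-1}_{M_t}(H_t)>0$. Almost surely, $\|g^t-g^\infty\|\to0$, $p^\infty=p$, and $g^\infty_m=g_m$ a.e. on $\{g_m^\infty>0\}$ for both $m$.*

In the limit, the DM is right wherever she strictly prefers to act. The lemma is silent about the scores at which she declines to act, and $\Delta$ depends on these too.

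### 4.2. Exploration Benchmark

To discuss rates, fix $L>0$ and $c\in\mathbb R$. Let $\mathcal G$ be the class of types with $Z\in[0,L]$ and $g_\pm\ge0$ a.e. on $(c,\infty)$. This variant of Informativeness has a known cutoff but requires no margin. The *regret* of a policy is the expected shortfall of its total payoff over $T$ tasks from $TV^*$.

Let $\mathrm{Reg}^*_T$ be the minimax regret over $\mathcal G$ among policies that are subject to verification bias but free to explore. We consider three noise densities:

- Gaussian, $\varphi(x)=e^{-x^2/2}/\sqrt{2\pi}$;
- logistic, $\varphi(x)=e^x/(1+e^x)^2$;
- Laplace, $\varphi(x)=e^{-|x|}/2$.

**Proposition 1 (Learning with Exploration).** *For Gaussian or logistic noise, there are constants $a_1,a_2>0$ such that $a_1\sqrt T\le\mathrm{Reg}^*_T\le a_2\sqrt T\log T$ for all large $T$. For Laplace noise, $\mathrm{Reg}^*_T=O(T^{2/3})$.*

Verification bias alone thus permits sublinear regret in all three cases, and it barely distinguishes Gaussian from logistic noise.

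## 5. Main Set-up: Learning without Exploration

We return to arbitrary admissible priors, with no bound on $Z$ and no known cutoff.

### 5.1. Learning When the Integral Diverges

**Theorem 1.** *Suppose that $K(\varphi)=\infty$. Under every admissible prior, almost surely,*

- *$\|g^t-g\|\to0$;*
- *$b_t\to1_{\{\Delta>0\}}$;*
- *the payoff of the DM's decision rule for task $t$, evaluated under the true type, converges to $V^*$.*

Informativeness ensures that the DM ends up acting on some half-line of scores, whose endpoint is random. By Lemma 1, her limiting error $g_m-g^\infty_m$ vanishes there. This error is also smoothed by her noise, so its Fourier transform is at most $2|\hat\varphi|$ in modulus. When $K(\varphi)=\infty$, only the zero function has both properties.

### 5.2. Learning When the Integral Converges

The converse rests on a change in latent risks that leaves no trace at high scores.

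**Lemma 2.** *If $\mathbb E[\varepsilon^2]<\infty$ and $K(\varphi)<\infty$, there is a bounded, integrable, real function $\nu$ such that $\int\nu=1$ and $\nu*\varphi=0$ on $(0,\infty)$.*

Classical theory supplies a square-integrable solution. We need an integrable one, because $\nu$ must perturb a probability law. The lemma allows $\hat\varphi$ to have zeros.

**Theorem 2.** *Suppose that $\mathbb E[\varepsilon^2]<\infty$ and $K(\varphi)<\infty$. For every $b_0\in(0,1)$, there are informative types $\mathsf B$ and $\mathsf W$ with the following properties.*

- *The machine is better under $\mathsf B$ and strictly worse under $\mathsf W$.*
- *The law of $(H,\Theta)$ is the same under both types, and so is the law of $(H,M)$.*
- *If the prior puts mass $b_0$ on $\mathsf B$ and the rest on $\mathsf W$, then almost surely $b_t=b_0$ for all $t$. The DM ignores the machine forever and earns $V^{\mathsf H}$ per task in expectation.*

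This DM knows the prevalence and her own accuracy, and makes no error of inference. Under $\mathsf B$, she nevertheless earns less in every period than she would by following the machine. Together, the two theorems give our main result.

**Corollary 1 (Krein Criterion).** *Let the noise have finite variance. The exploration-free DM learns who is better under every admissible prior if and only if $K(\varphi)=\infty$.*

For Gaussian noise, $-\log|\hat\varphi(\lambda)|=\lambda^2/2$. For logistic noise, it equals $\log(\sinh(\pi\lambda)/\pi\lambda)\sim\pi|\lambda|$. Both integrals diverge. For Laplace noise it equals $\log(1+\lambda^2)$, and for uniform noise on $[-1,1]$ it equals $\log|\lambda/\sin\lambda|$. Both of these integrals converge.

## 6. Speed of Learning

Let $\mathrm{Reg}_T$ be the supremum of the exploration-free DM's regret over all priors on $\mathcal G$. Let $\mathrm{Err}_T$ be the supremum over the same priors of $\mathbb E\big|\Delta-\mathbb E[\Delta\mid\mathcal F_T]\big|$, her remaining error about the machine's advantage. The worst prior may depend on $T$. Constants may depend on $r$, $L$ and $c$.

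**Theorem 3.** *On the class $\mathcal G$, the following hold as $T\to\infty$.*

*(i) For Gaussian noise, there are $a_1,a_2>0$ such that both $\mathrm{Reg}_T$ and $T\,\mathrm{Err}_T$ eventually lie between*

$$\sqrt T\exp\Big(a_1\frac{\log T}{\log\log T}\Big)\quad\text{and}\quad\sqrt T\exp\Big(a_2\frac{\log T}{\log\log T}\Big).$$

*(ii) For logistic noise, both $\mathrm{Reg}_T$ and $T\,\mathrm{Err}_T$ equal $T^{1-\omega/2+o(1)}$, where*

$$\omega=\omega(c)\triangleq\frac{I(0)}{I(e^c)}\in(0,1),\qquad I(w)\triangleq\int_{-1}^{w}\frac{dx}{\sqrt{(x+1)(x+e^L)(e^c-x)}}. \tag{3}$$

*(iii) For Laplace noise and $c>0$, both $\mathrm{Reg}_T$ and $T\,\mathrm{Err}_T$ are of order $T$.*

The upper bounds use only the tasks with $H>c$, which the DM always verifies. The lower bounds show that, in the worst case, the verifications she adds on her own do not improve these rates.

## 7. Implications

### 7.1. Learning and Mislearning

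The shape of the noise decides whether learning is guaranteed, and its size does not. Rescaling $\varepsilon$ does not affect whether (1) is finite. Moreover, $K(\varphi_1*\varphi_2)=K(\varphi_1)+K(\varphi_2)$, so an independent Gaussian component of any positive variance suffices.

It is tempting to think that noise helps because every kind of case is occasionally verified. This is not enough. With Laplace noise, every latent assessment can produce a high score, and very low assessments do so far more often than with Gaussian noise. Yet learning can fail, because a high score no longer tells the DM enough about which kind of case she has verified.

### 7.2. Adoption or Rejection

In the setting of de Véricourt and Gurkan (2022), a team of DMs can help decide whether to adopt the machine. A team cannot repair the failure in Theorem 2. DMs who share the prior and the noise density generate records with the same law under $\mathsf B$ and $\mathsf W$, even if they pool them.

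Our rates also show what permission to explore is worth on $\mathcal G$. The ratio $\mathrm{Reg}_T/\mathrm{Reg}^*_T$ is $T^{o(1)}$ for Gaussian noise and $T^{(1-\omega)/2+o(1)}$ for logistic noise. As $L\to\infty$, formula (3) tends to $(2/\pi)\arctan(e^{-c/2})$, which is small when the cutoff is high. Probit and logit models of judgment are often treated as interchangeable, but they give very different assessments of the need for audits.

## 8. Partial Relaxation of the Assumptions

The criterion is unchanged if the DM may explore but discounts the future.

**Proposition 2 (Forward-Looking DM).** *Fix $\gamma\in(0,1)$, and suppose that the DM follows a policy that maximizes her expected $\gamma$-discounted payoff. If $K(\varphi)=\infty$, she learns who is better under every admissible prior. If $K(\varphi)<\infty$ and $\mathbb E[\varepsilon^2]<\infty$, the types in Theorem 2 can be chosen so that $b_t=b_0$ for all $t$ almost surely.*

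Nor does the DM need to know her noise, provided that every candidate is smooth enough.

**Proposition 3 (Unknown Noise).** *Let the prior be over pairs $(\Gamma,\varphi)$. Suppose that almost every pair satisfies (2) and $|\hat\varphi(\lambda)|\le Ce^{-a|\lambda|}$, where $n$, $C$ and $a>0$ may depend on the pair. Then the conclusions of Theorem 1 hold.*

This covers, for instance, a DM who does not know whether her noise is Gaussian or logistic, or what its scale is.

## 9. Conclusion

For additive judgment noise of finite variance, a single integral determines whether a rational supervisor is certain to learn who is better without exploring. The integral involves neither the machine nor the stakes of the decision.

The results have limits. They assume that the noise model is correct. Theorem 2 shows that some prior fails, not that all do. The payoff gap in that construction may be small, and risk need not be monotone in the score. We do not know whether the converse holds without finite variance. Finally, Theorem 3 is a worst-case statement, and particular priors can learn faster.

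## Appendix A: Preliminaries and Verified Tasks

We use the following published results.

- **(F1)** If $X$ is an integrable random element of a separable Banach space, then $\mathbb E[X\mid\mathcal F_t]\to\mathbb E[X\mid\mathcal F_\infty]$ in norm almost surely (Diestel and Uhl 1977, Chapter V).
- **(F2)** If $k\in L^1(\mathbb R)$ is nonzero and vanishes a.e. on a half-line, then $\int\log|\hat k(\lambda)|(1+\lambda^2)^{-1}d\lambda>-\infty$ (Koosis 1988, Chapter III).
- **(F3)** The boundary function of an element of the Hardy space $H^2$ of the upper half-plane is the Fourier transform, in the convention (1), of an $L^2$ function that vanishes a.e. on $(0,\infty)$ (Paley and Wiener 1934).
- **(F4)** The empirical distribution function of $t$ i.i.d. variables is uniformly within $x$ of the true one with probability at least $1-2e^{-2tx^2}$ (Massart 1990).
- **(F5)** With two actions, rewards in $[0,1]$, bandit feedback and $N\ge2$ decision rules, some policy has expected regret $O(\sqrt{T\log N})$ against the best of these rules (Auer et al. 2002, Section 7).

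The letter $C$ denotes a finite constant that may change from line to line.

*Proof of Lemma 1.* The convergence of $g^t$ is (F1). The signals are always observed, so the strong law of large numbers makes $\int_x^\infty p_m$ measurable with respect to $\mathcal F_\infty$ for each rational $x$. These countably many continuous functionals separate the points of $L^1$, and hence generate its Borel $\sigma$-field. Thus $p$ is $\mathcal F_\infty$-measurable, and $p^\infty=p$.

Fix $m$ and a rational $x$. Let $w^t\triangleq\min\{1,(g^t_m)^+\}$ and

$$Y_t\triangleq(\Theta_t-r)\,w^{t-1}(H_t)\,1_{\{M_t=m,\,H_t>x\}}.$$

The DM acts whenever the factor multiplying $\Theta_t-r$ is nonzero, so $Y_t$ is $\mathcal F_t$-measurable. Moreover, $|Y_t|\le1$ and $\mathbb E[Y_t\mid\Gamma,\mathcal F_{t-1}]=\int_x^\infty w^{t-1}g_m$.

The functions $w^t$ are bounded by one and converge to $w^\infty$ in $L^1$, so these integrals converge to $\int_x^\infty w^\infty g_m$. The strong law for bounded martingale differences gives

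$$\frac1t\sum_{s\le t}Y_s\xrightarrow{\text{a.s.}}\int_x^\infty w^\infty g_m .$$

As before, it follows that $w^\infty g_m$ is $\mathcal F_\infty$-measurable. Hence $w^\infty g_m=\mathbb E[w^\infty g_m\mid\mathcal F_\infty]=w^\infty g^\infty_m$. Dividing by $w^\infty$ where it is positive completes the proof. Q.E.D.

## Appendix B: Main Set-up

*Proof of Theorem 1.*

**Step 1: The limiting error vanishes on a half-line.** Let $N$ be the least integer satisfying (2). It is measurable because (2) is a closed condition for each $n$. Since $|g_m|\le p_m$, we have, a.e. on $(n,\infty)$,

$$g_m\ge\big(N^{-1}1_{\{N\le n\}}-1_{\{N>n\}}\big)\,p_m .$$

By Lemma 1, $p$ is $\mathcal F_\infty$-measurable. Taking conditional expectations gives $g_m^\infty\ge\xi_np_m$ a.e. on $(n,\infty)$, where

$$\xi_n\triangleq\mathbb E\big[N^{-1}1_{\{N\le n\}}-1_{\{N>n\}}\mid\mathcal F_\infty\big]\xrightarrow[n\to\infty]{\text{a.s.}}\mathbb E[N^{-1}\mid\mathcal F_\infty]>0 .$$

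Almost surely, then, $\xi_n>0$ for some $n$. Consider almost any $h>n$. If $p_m(h)>0$, then $g_m^\infty(h)>0$, and Lemma 1 gives $g_m^\infty(h)=g_m(h)$. If $p_m(h)=0$, both values are zero, because $|g_m|\le p_m$ and $|g_m^\infty|\le p_m^\infty=p_m$. Hence $k\triangleq g_m-g_m^\infty$ vanishes a.e. on $(n,\infty)$.

**Step 2: The limiting error vanishes everywhere.** Every type satisfies $|\hat g_m|\le|\hat\varphi|$. This inequality defines a closed convex subset of $L^1$, so $g^\infty_m$ satisfies it too. Thus $|\hat k|\le2|\hat\varphi|$. Since $K(\varphi)=\infty$, (F2) forces $k=0$.

Consequently $\|g^t-g\|\to0$. The variable $\Delta$ is a continuous function of $g$ and is therefore $\mathcal F_\infty$-measurable, so $b_t\to1_{\{\Delta>0\}}$. Finally, wherever the DM's rule for task $t$ differs from the optimal one, $|g_m|\le|g_m-g_m^{t-1}|$. Her loss is therefore at most $\|g-g^{t-1}\|$. Q.E.D.

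*Proof of Lemma 2.* Let $w\triangleq-\log|\hat\varphi|\ge0$ and $D\triangleq\{\hat\varphi\ne0\}$. The set $D$ is open, and it has full measure because $K(\varphi)<\infty$. For $\operatorname{Im}\zeta>0$, define

$$U(\zeta)\triangleq\frac1{\pi i}\int\Big(\frac1{x-\zeta}-\frac x{1+x^2}\Big)w(x)\,dx,\qquad\text{so that}\qquad U'(\zeta)=\frac1{\pi i}\int\frac{w(x)}{(x-\zeta)^2}\,dx .$$

The real part of $U$ is the Poisson integral of $w$, and is nonnegative.

**Step 1: A derivative bound.** We claim that

$$|U'(\lambda+iy)|\le C(1+\lambda^2)\,|\hat\varphi(\lambda)|^{-2}\qquad\text{for }\lambda\in D,\ y>0. \tag{4}$$

Let $\zeta=\lambda+iy$, $d\triangleq|\hat\varphi(\lambda)|/(2+2\mathbb E|\varepsilon|)$ and $J\triangleq[\lambda-d,\lambda+d]$. Finite variance makes $\hat\varphi$ twice differentiable with bounded derivatives, and $|\hat\varphi'|\le\mathbb E|\varepsilon|$. On $J$ we therefore have $|\hat\varphi|\ge d$, and hence $w\le1/d$, $|w'|\le C/d$ and $|w''|\le C/d^2$. Integration by parts gives

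$$\int_J\frac{w(x)\,dx}{(x-\zeta)^2}=\Big[-\frac{w(x)}{x-\zeta}\Big]_{\lambda-d}^{\lambda+d}+\int_J\frac{w'(x)-w'(\lambda)}{x-\zeta}\,dx+w'(\lambda)\int_J\frac{dx}{x-\zeta}.$$

The last integral has modulus at most $\pi$, because $J$ is centered at $\lambda$. Each of the three terms is thus at most $C/d^2$ in modulus.

For $x\notin J$, we have $|x-\zeta|^2\ge d^2(1+(x-\lambda)^2)/2$ and $1+x^2\le2(1+\lambda^2)(1+(x-\lambda)^2)$. The integral over the complement of $J$ is therefore at most $4(1+\lambda^2)K(\varphi)/d^2$ in modulus. This proves (4).

By (4), $U$ extends continuously to $D$. The extension is locally Lipschitz on $D$ and obeys the bound in (4) a.e. Since $w$ is continuous on $D$, we have $\operatorname{Re}U=w$ there.

**Step 2: Division by $\hat\varphi$.** The function $F(\zeta)\triangleq e^{-4U(\zeta)}(\zeta+i)^{-4}$ belongs to $H^2$. Set $\Psi\triangleq F/\hat\varphi$ on $D$, and $\Psi\triangleq0$ on the rest of $\mathbb R$. Then

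$$|\Psi(\lambda)|=\frac{|\hat\varphi(\lambda)|^3}{(1+\lambda^2)^2},$$

so $\Psi$ is continuous on $\mathbb R$ and $\Psi(0)\neq0$. Almost everywhere on $D$, (4) gives

$$|\Psi'|=|\Psi|\,\Big|4U'+\frac4{\lambda+i}+\frac{\hat\varphi'}{\hat\varphi}\Big|\le\frac C{1+\lambda^2}.$$

Hence $\Psi$ is Lipschitz on each component of $D$, with a common constant. Being continuous and zero off $D$, it is Lipschitz on $\mathbb R$. Thus $\Psi\in L^1\cap L^2$, and its weak derivative is in $L^2$.

Let $\nu_0$ be the inverse Fourier transform of $\Psi$. It is bounded, and $(1+|x|)\nu_0(x)$ is in $L^2$. By the Cauchy–Schwarz inequality, $\nu_0\in L^1$, and $\int\nu_0=\Psi(0)$. The continuous function $\nu_0*\varphi$ has Fourier transform $F$, so it vanishes on $(0,\infty)$ by (F3). Take $\nu\triangleq\operatorname{Re}(\nu_0/\Psi(0))$. Q.E.D.

*Proof of Theorem 2.*

**Step 1: A baseline.** Take $\nu$ from Lemma 2. Let $\rho(z)\triangleq|\nu(z)|+(1+|z|)^{-3/2}$ and $R\triangleq\int\rho>1$. The function $\rho$ is bounded. Since $\varepsilon$ lies in some bounded interval with probability at least $1/2$, there is $a>0$ with

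$$\rho*\varphi(h)\ge a(1+|h|)^{-3/2}\quad\text{for all }h. \tag{5}$$

For $A\ge1$, Chebyshev's inequality gives

$$(\rho1_{(A,\infty)})*\varphi(h)\le\frac C{(A+|h|)^2}\ \ \text{for }h\le0,\qquad(\rho1_{(-\infty,A]})*\varphi(h)\le\frac C{(h-A)^2}\ \ \text{for }h>A.$$

By (5), the first quantity is at most $CA^{-1/2}\rho*\varphi(h)$. Fix $A$ so large that this factor is at most $1/4$. Let $s=1$ on $(A,\infty)$ and $s=-1$ elsewhere, and put $S\triangleq(s\rho)*\varphi$. Then

$$S\le-\tfrac12\,\rho*\varphi\ \text{ on }(-\infty,0],\qquad\frac{S(h)}{\rho*\varphi(h)}\to1\ \text{ as }h\to\infty. \tag{6}$$

**Step 2: The two types.** Let $\eta\triangleq\min(b_0,1-b_0)/(4R)$ and $0<\kappa\le\min(r,1-r)/4$. Under both types, $Z$ has density $\rho/R$, and $M$ is a fair coin independent of $Z$. Set

$$\mathbb P(\Theta=1\mid Z=z,M=\pm)=r+\kappa\Big(\eta s(z)\pm\theta\,\frac{\nu(z)}{\rho(z)}\Big),$$

where $\theta=1-b_0$ under $\mathsf B$ and $\theta=-b_0$ under $\mathsf W$. These probabilities are within $2\kappa$ of $r$, so they are valid. We obtain

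$$p_\pm=\frac{\rho*\varphi}{2R},\qquad g_\pm=\frac\kappa{2R}\big(\eta S\pm\theta\,\nu*\varphi\big). \tag{7}$$

Both types are informative by (6), since $\nu*\varphi=0$ on $(0,\infty)$. Neither $p_\pm$ nor $g_++g_-$ depends on $\theta$, which proves the second property.

Because $\int|S|\le R$, we have $0\le V^{\mathsf H}\le\kappa\eta$ and $|V^{\mathsf M}-\kappa\theta/(2R)|\le\kappa\eta/2$. Also $|\theta|/(2R)\ge2\eta$. Hence $V^{\mathsf M}\ge3\kappa\eta/2$ under $\mathsf B$ and $V^{\mathsf M}\le-3\kappa\eta/2$ under $\mathsf W$. This proves the first property.

**Step 3: The belief never moves.** At belief $b$, the mean of $\theta$ is $b-b_0$. If $b_{t-1}=b_0$, then $g^{t-1}_\pm=\kappa\eta S/(2R)$. The DM thus acts exactly when $S(H_t)\ge0$, regardless of $M_t$, and earns $V^{\mathsf H}$.

By (6), she acts only if $H_t>0$. By (7), the law of the signals is the same under both types, and so is the conditional law of the outcome at positive scores. Her observation therefore has likelihood ratio one, and $b_t=b_0$. Induction completes the proof. Q.E.D.

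## Appendix C: Speed of Learning

We first reduce the upper and lower bounds to questions about mixtures of $\varphi$. Define

$$\Omega(x)\triangleq\sup\Big\{\int_{-\infty}^c|\nu*\varphi|\;:\;\sup_{h\ge c}\Big|\int_h^\infty\nu*\varphi\Big|\le x\Big\},$$

where $\nu$ ranges over signed measures on $[0,L]$ with total variation at most 2.

**Lemma 3.** *Let $t\ge2$ and $x_t\triangleq2\sqrt{(\log t)/t}$. Under any prior on $\mathcal G$, both the DM's expected regret on task $t+1$ and $\mathbb E|\Delta-\mathbb E[\Delta\mid\mathcal F_t]|$ are at most $C(\Omega(x_t)+x_t)$, where $C$ is an absolute constant.*

*Proof of Lemma 3.* The DM always acts when $H>c$. For $h\ge c$, she therefore observes

$$\frac1t\sum_{s\le t}(\Theta_s-r)1_{\{M_s=m,\,H_s>h\}}.$$

For each of the four pairs $(m,j)$, apply (F4) to the variable that equals $H$ when $(M,\Theta)=(m,j)$ and $c$ otherwise. With probability at least $1-8/t^2$, the displayed average is within $x_t/2$ of $\int_h^\infty g_m$ for both $m$ and all $h\ge c$.

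Draw $\Gamma'$ from the posterior given $\mathcal F_t$, conditionally independently of everything else. It has the same joint law with the history as $\Gamma$. Hence, with probability at least $1-16/t^2$, both measures $\sigma_m-\sigma'_m$ are feasible in the definition of $\Omega(x_t)$.

The DM maximizes her current expected payoff. She thus does at least as well in expectation as the rule that acts when $g'_m\ge0$. That rule is optimal above $c$, and on the event just described it loses at most $2\Omega(x_t)$.

The scores above $c$ contribute $-\int_c^\infty g_-$ to $\Delta$. On the same event, therefore, $|\Delta-\Delta'|\le x_t+3\Omega(x_t)$. Jensen's inequality gives $\mathbb E|\Delta-\mathbb E[\Delta\mid\mathcal F_t]|\le\mathbb E|\Delta-\Delta'|$. In both bounds, the complementary event contributes $O(t^{-2})$. Q.E.D.

**Lemma 4.** *Let $\kappa\triangleq\min(r,1-r)/2$ and $c'<c$. Let $\chi$ be increasing, with $\chi(c')=-1$ and $\chi(c)=0$. Let $\nu_0,\nu_1$ be signed measures on $[0,L]$ whose total variations sum to at most $\kappa/2$. Suppose that $\nu_1*\varphi=f\ge0$, that $\nu_0*\varphi=\chi f$, and that*

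$$T\int_{c'}^\infty\frac{(1-\chi)^2f^2}{\varphi}\le\frac\kappa{16}. \tag{8}$$

*Put $D\triangleq\int_{-\infty}^{c'}f$. Then $\mathrm{Reg}_T\ge TD/20$ and $\mathrm{Err}_T\ge D/20$. If (8) holds with the integral taken over $\mathbb R$, then also $\mathrm{Reg}^*_T\ge TD/8$.*

*Proof of Lemma 4.*

**Step 1: Two types.** Let $\mu$ be $(|\nu_0|+|\nu_1|)/\kappa$, completed to a probability measure by an atom at 0. Then $\mu*\varphi\ge\varphi/2$. Let $Z\sim\mu$, and let $M$ be an independent fair coin. Under type $i\in\{0,1\}$, the probability that $\Theta=1$ given $(Z,M)$ is $r+d\nu_i/d\mu$ if $M=+$, and $r+d\nu_0/d\mu$ if $M=-$.

Thus $g_-=\chi f/2$ under both types, while $g_+=f/2$ under type 1 and $g_+=\chi f/2$ under type 0. Both types lie in $\mathcal G$, and they have the same signal law.

At signals $(h,+)$, the two outcome probabilities lie in $[\kappa,1-\kappa]$ and differ by $(1-\chi)f/(\mu*\varphi)$. Their Kullback–Leibler divergence is at most $2/\kappa$ times the square of this difference. Verifying the tasks whose scores lie in a set $A$ therefore contributes at most

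$$\frac2\kappa\int_A\frac{(1-\chi)^2f^2}\varphi \tag{9}$$

per period to the divergence between the two laws of the history.

**Step 2: The exploration-free DM.** Put prior mass $1/5$ on type 1. Let $\pi_t$ be its posterior probability, and let $\tau$ be the first time at which $\pi_t\ge1/2$. Under type 0, the odds $\pi_t/(1-\pi_t)$ form a nonnegative martingale that starts at $1/4$. The maximal inequality gives $\mathbb P^0(\tau\le T)\le1/4$.

We have $g_+^t=(\pi_t+(1-\pi_t)\chi)f/2$. While $\pi_t<1/2$, the DM acts at $(h,+)$ with $h\le c'$ only if $f(h)=0$, and such a task is uninformative. By (8), (9) and the chain rule, the two laws of the history stopped at $\min(\tau,T)$ have divergence at most $1/8$. By Pinsker's inequality, they are within $1/4$ in total variation. Hence $\mathbb P^1(\tau>T)\ge1/2$.

Under type 1, the DM's rule loses at least $D/2$ in each period up to $\tau$. This gives $\mathrm{Reg}_T\ge\frac15\cdot\frac12\cdot TD/2$.

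The two values of $\Delta$ differ by

$$\Delta_1-\Delta_0=\frac12\int f\,\big[1-\chi-(1+\chi)^++2\chi^+\big].$$

The bracket is nonnegative everywhere, and it is at least 2 where $\chi\le-1$. Thus $\Delta_1-\Delta_0\ge D$. Under type 1 and on $\{\tau>T\}$, the DM's error is $(1-\pi_T)(\Delta_1-\Delta_0)\ge D/2$. This gives $\mathrm{Err}_T\ge D/20$.

**Step 3: Arbitrary policies.** If (8) holds over $\mathbb R$, the two laws of the history are within $1/4$ under any policy. Let $\alpha_i(h)$ be the probability under type $i$ that the policy would act at $(h,+)$ in a given period. Then $\alpha_0\ge\alpha_1-1/4$. The two regrets in that period sum to at least

$$\int_{-\infty}^{c'}\frac f2\,(\alpha_0+1-\alpha_1)\ge\frac{3D}8 .$$

One of the types therefore has total regret at least $3TD/16\ge TD/8$. Q.E.D.

*Proof of Theorem 3(i).*

**Upper bound.** Let $x$ be small and let $\nu$ be feasible for $\Omega(x)$. Put $\ell\triangleq\log(1/x)$ and $n\triangleq\lceil3\ell/\log\ell\rceil$. The Hermite polynomials satisfy

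$$\varphi(h-z)=\varphi(h)\sum_{j\ge0}\frac{z^j\mathrm{He}_j(h)}{j!},\qquad\int|\mathrm{He}_j|\,\varphi\le\sqrt{j!}.$$

Truncating the series gives a polynomial $P$ of degree at most $n$ with

$$\int|\nu*\varphi-P\varphi|\le2\sum_{j>n}\frac{L^j}{\sqrt{j!}}=e^{-(3/2+o(1))\ell}\le x. \tag{10}$$

The integral of $P\varphi$ over any interval in $[c,\infty)$ is thus at most $3x$ in modulus. For $j=0,\dots,n$, the mean value theorem gives a point $h_j\in[c+2j/\sqrt n,\;c+(2j+1)/\sqrt n]$ with $|P(h_j)|\varphi(h_j)\le3x\sqrt n$.

Since $|h_j|\le C\sqrt n$, we have $|P(h_j)|\le xC^n$. Also $|h_i-h_j|\ge|i-j|/\sqrt n$. Lagrange interpolation yields

$$|P(h)|\le xC^n(|h|+C\sqrt n)^n\,n^{n/2}\sum_{j=0}^n\frac1{j!(n-j)!}.$$

The sum equals $2^n/n!$. Moreover, $\int(|h|+C\sqrt n)^n\varphi(h)\,dh\le((1+C)\sqrt n)^n$ and $n^n/n!\le e^n$. Hence $\int|P|\varphi\le xC^n$, and

$$\Omega(x)\le x\exp(C\ell/\log\ell).$$

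Lemma 3, summed over $t$ in the case of regret, gives both upper bounds.

**Lower bound.** Let $c'\triangleq c-1$, $y\triangleq h-c'$, $n\triangleq\lfloor\log T/(4\log\log T)\rfloor$ and $\theta\triangleq L/(4n)$. For a small constant $\delta>0$, define

$$u\triangleq\frac{e^{\theta y}-1}\theta,\qquad Q\triangleq\Big(1-\frac u{2\sqrt n}\Big)^n,\qquad f\triangleq\frac{\delta\,Q^2\varphi}{\sqrt T},\qquad\chi\triangleq\frac{e^{L(h-c)/2}-1}{1-e^{-L/2}}.$$

Both $Q^2$ and $\chi Q^2$ are linear combinations of functions $e^{zh}$ with $z\in[0,L]$. The moduli of their coefficients sum to at most $(Cn)^n=T^{1/4+o(1)}$. Since $e^{zh}\varphi(h)=e^{z^2/2}\varphi(h-z)$, the measures $\nu_0,\nu_1$ of Lemma 4 exist, and their total variations tend to zero.

For $y\ge0$, we have $0\le u\le ye^{\theta y}$. Using $v\le e^{v/e}$ with $v=y^2/(4n)$, we get

$$Q^4\le e^{Ly}\max\Big\{1,\Big(\frac{y^2}{4n}\Big)^{2n}\Big\}\le e^{Ly+y^2/(2e)}.$$

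Hence $\int_{c'}^\infty(1-\chi)^2Q^4\varphi$ is bounded uniformly in $n$, and (8) holds for small $\delta$.

For $y\in[-\sqrt n-1,-\sqrt n]$, we have $-u=(1+o(1))\sqrt n$. On this interval,

$$Q^2\varphi=\exp\big(n\,[\,2\log(3/2)-1/2+o(1)\,]\big)\ge e^{n/4}$$

for large $n$. Thus $D\ge\delta e^{n/4}/\sqrt T$, and Lemma 4 gives both lower bounds. Q.E.D.

*Proof of Theorem 3(ii).*

**Step 1: A change of variables.** Let $y(h)\triangleq1/(e^h+2e^L)$ and $v(z)\triangleq1/(2e^L-e^z)$. As $h$ increases, $y$ decreases from $y_0\triangleq e^{-L}/2$ to 0. As $z$ runs over $[0,L]$, $v$ runs over a compact interval $E\subset(y_0,\infty)$. Since $e^h+e^z=1/y-1/v$,

$$\varphi(h-z)\,dh=\frac{e^zv^2}{(v-y)^2}\,|dy| .$$

A mixture $f=\nu*\varphi$ thus corresponds to the density

$$\tilde f(y)=\int_E\frac{\tilde\nu(dv)}{(v-y)^2} \tag{11}$$

on $(0,y_0)$. The map $\nu\mapsto\tilde\nu$ is a bijection from signed measures on $[0,L]$ to signed measures on $E$, and it changes total variation by at most a constant factor. The density $\tilde\varphi$ that corresponds to $\varphi$ is bounded away from zero on $[0,y_0]$.

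For a cutoff $a$, let $F_a\triangleq[0,y(a)]$. Let $u_a$ be the continuous function on the Riemann sphere that equals 0 on $E$, equals 1 on $F_a$, and is harmonic elsewhere.

In the variable $w=1/y-2e^L$, the two slits are $[-e^L,-1]$ and $[e^a,\infty]$. The Schwarz–Christoffel integral $I$ in (3), with $a$ in place of $c$, maps the upper half-plane onto a rectangle and sends these slits to its vertical sides. By reflection, $u_a=I(w)/I(e^a)$ for $w\in[-1,e^a]$. Hence the minimum of $u_a$ on $[y(a),y_0]$ is $u_a(y_0)=\omega(a)$. This value is continuous in $a$.

**Step 2: Upper bound.** Let $\nu$ be feasible for $\Omega(x)$, with $x\le1$. The function

$$G(y)\triangleq\int_E\Big(\frac1{v-y}-\frac1v\Big)\tilde\nu(dv)$$

is analytic on the sphere minus $E$. It satisfies $G(0)=0$ and $G'=\tilde f$, so $|G|\le x$ on $F_c$.

Fix $\eta\in(0,\omega/2)$. On the compact set $\{u_c\ge\eta\}$, we have $|G|\le C_\eta$ for some $C_\eta\ge1$ that does not depend on $\nu$. The maximum principle for $\log|G|$ on $\{\eta<u_c<1\}$ gives

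$$|G|\le C_\eta\,x^{u_c-\eta}\quad\text{on }\{u_c\ge\eta\}.$$

On a fixed complex neighborhood of $[y(c),y_0]$ we have $u_c\ge\omega-\eta$. Cauchy's estimate for $G'$ then gives $\Omega(x)\le C'_\eta\,x^{\omega-2\eta}$. Apply Lemma 3 and let $\eta\to0$.

**Step 3: A function that is small on the verified scores.** Fix $c'<c$, and write $u=u_{c'}$, $F=F_{c'}$ and $\omega'=\omega(c')$. Let $\Phi$ map the sphere minus $E\cup F$ conformally onto an annulus $\{\alpha<|\zeta|<1\}$, with $|\Phi|=\alpha^u$. By symmetry, we may rotate $\Phi$ so that it is real on the real axis.

Take $\eta>0$ with $\omega'+\eta<1-2\eta$ and $u(\infty)<1-\eta$. The level set $\Lambda\triangleq\{u=1-\eta\}$ is an analytic Jordan curve, with $F$ inside and $E$ outside. Define

$$X_n(y)\triangleq\frac1{2\pi i}\oint_\Lambda\frac{\Phi(\zeta)^n}{\zeta-y}\,d\zeta,\qquad Q_n\triangleq\begin{cases}X_n&\text{inside }\Lambda,\\ \Phi^n+X_n&\text{outside }\Lambda.\end{cases}$$

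By Cauchy's formula, the two pieces join analytically across $\Lambda$. Thus $Q_n$ is analytic on the sphere minus $E$, and it is real on the real axis.

The sets $F$ and $\{u\le1-2\eta\}$ are at positive distance from $\Lambda$, so $|X_n|\le C\alpha^{n(1-\eta)}$ on both. This has three consequences, with constants that do not depend on $n$.

- On $F$, we have $|Q_n|\le C\alpha^{n(1-\eta)}$.
- Near $E$ we have $|Q_n|\le C$, and hence everywhere by the maximum principle.
- On a fixed interval $[y_1,y_0]$ where $u\le\omega'+\eta$, we have $|Q_n|\ge\frac12\alpha^{n(\omega'+\eta)}$ for large $n$.

**Step 4: Lower bound.** Let $J$ be the inverse Joukowski map from the sphere minus $E$ onto the unit disk. Normalize it so that $J(\infty)=0$ and $J$ is positive and increasing on the real axis to the left of $E$. Define

$$\tilde f\triangleq\delta J^2Q_n^2,\qquad\chi\triangleq\frac{J(y(c))-J(y)}{J(y(c'))-J(y(c))}.$$

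As a function of $h$, $\chi$ is increasing, with $\chi(c')=-1$ and $\chi(c)=0$. Also $\tilde f\ge0$ on $(0,y_0)$.

We check that $\tilde f$ and $\chi\tilde f$ have the form (11). Let $\psi$ be either of them. It is analytic off $E$, bounded by $C\delta$, real on the real axis, and $O(y^{-2})$ at infinity. Shrinking a contour onto $E$ in Cauchy's formula gives

$$\psi(y)=\int_E\frac{j(v)}{v-y}\,dv,\qquad j(v)\triangleq\frac1\pi\operatorname{Im}\psi(v+i0).$$

The decay at infinity forces $\int_Ej=0$. Integration by parts then gives (11), where $\tilde\nu$ has density $v\mapsto\int_{\min E}^vj$. Its total variation is at most $C\delta$.

The integral in (8) equals $\int_F(1-\chi)^2\tilde f^2/\tilde\varphi$, which is at most $C\delta^2\alpha^{4n(1-\eta)}$. Take the least $n$ with $\alpha^{4n(1-\eta)}\le1/T$, and let $\delta$ be a small constant. Then Lemma 4 applies, with

$$D\ge C^{-1}\alpha^{2n(\omega'+\eta)}\ge C^{-1}\,T^{-(\omega'+\eta)/(2-2\eta)}.$$

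Letting $\eta\to0$ and then $c'\to c$ gives both lower bounds. Q.E.D.

*Proof of Theorem 3(iii).* The upper bounds hold because payoffs are bounded. For Laplace noise, $(\psi-\psi'')*\varphi=\psi$ for every smooth, compactly supported $\psi$. Let $c'\triangleq c/2$ and $\chi(h)\triangleq2(h-c)/c$. Let $f$ be a sufficiently small, nonzero, nonnegative smooth function supported in $(0,\min(c',L))$. Both $f$ and $\chi f$ are then mixtures as required by Lemma 4. The integral in (8) is zero, and $D$ is a positive constant. Q.E.D.

*Proof of Proposition 1.* After adding $r$, the rewards are $\Theta$ for acting and $r$ for not acting, and the DM observes the reward of her chosen action. By (F5), it suffices for the upper bounds to find a small family of rules that contains a nearly optimal rule for each type.

For Gaussian or logistic noise, each $g_m$ is within $O(1/T)$ in $L^1$ of a function with $O(\log T)$ sign changes. For Gaussian noise, this follows from the truncation in (10). For logistic noise, the function (11) is analytic and uniformly bounded on a fixed neighborhood of $[0,y_0]$. Polynomials in $y$ therefore approximate it at a geometric rate. In both cases, some rule that acts on a union of $O(\log T)$ intervals for each $m$ loses $O(1/T)$ per task.

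Every $|g_m|$ is bounded by the integrable function $\max_{z\in[0,L]}\varphi(h-z)$. Split the line into $T^2$ intervals that carry equal mass under this function, and round the endpoints of the rule to this grid. Rounding loses $O(T^{-2}\log T)$ per task. The number $N$ of rounded rules satisfies $\log N=O(\log^2T)$, and (F5) gives regret $O(\sqrt T\log T)$.

For Laplace noise, $g_m$ is Lipschitz with constant $1/2$, and it has constant sign on each of $(-\infty,0]$ and $[L,\infty)$. Use the rules that are constant on these half-lines and on each of $n=\lceil T^{1/3}\rceil$ equal cells of $[0,L]$. The best of them loses $O(1/n)$ per task, and $\log N=O(n)$. The regret is $O(T/n+\sqrt{Tn})=O(T^{2/3})$.

For the lower bounds, apply the last part of Lemma 4 with the functions $\chi$ used above. Take $f=\delta\varphi/\sqrt T$ for Gaussian noise and $\tilde f=\delta J^2/\sqrt T$ for logistic noise. For small $\delta$, (8) holds over $\mathbb R$, and $D$ is of order $T^{-1/2}$. Q.E.D.

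## Appendix D: Partial Relaxation of the Assumptions

*Proof of Proposition 2.* An optimal policy almost surely acts whenever $g^{t-1}_{M_t}(H_t)>0$. Otherwise, the DM could act on that event, ignore the outcome and continue as before, which would strictly raise her payoff. Lemma 1 therefore applies. If $K(\varphi)=\infty$, the proof of Theorem 1 then gives $b_t\to1_{\{\Delta>0\}}$.

For the converse, use the types in (7), and note that $\eta$ does not depend on $\kappa$. At positive scores, payoffs do not depend on the type, so the exploration-free rule is optimal there. At a score $h\le0$ and belief $b$, (6) and (7) show that the expected payoff from acting is at most $\kappa(|b-b_0|-\eta/2)$.

The outcome probabilities under the two types differ by at most $\kappa$, and they stay at least $\min(r,1-r)/2$ away from 0 and 1. One task thus moves the belief by at most $C\kappa$, where $C$ depends only on $r$.

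Let $\tau$ be the first period in which a policy acts at a nonpositive score. Until then the belief is $b_0$, so this action costs at least $\kappa\eta/2$ in expectation. During the next $n\triangleq\lfloor\eta/(2C\kappa)\rfloor$ periods, such actions have nonpositive expected payoff. Afterwards they pay at most $\kappa$ each. The value of the policy thus exceeds that of the exploration-free rule by at most

$$\kappa\,\mathbb E\big[\gamma^{\tau}1_{\{\tau<\infty\}}\big]\Big(-\frac\eta2+\frac{\gamma^{n+1}}{1-\gamma}\Big).$$

For small $\kappa$, the last factor is negative. Every optimal policy then has $\tau=\infty$ almost surely, and so $b_t=b_0$ for all $t$. Q.E.D.

*Proof of Proposition 3.* Neither Lemma 1 nor Step 1 of the proof of Theorem 1 uses knowledge of $\varphi$. Almost surely, then, $g_m=g_m^\infty$ a.e. on a right half-line.

Draw $(\Gamma',\varphi')$ from the posterior given $\mathcal F_\infty$, conditionally independently of $(\Gamma,\varphi)$. It has the same joint law with the history, so $g'_m=g_m^\infty$ a.e. on a right half-line as well. Hence $g_m-g'_m$ vanishes on a half-line. Its Fourier transform is bounded in modulus by $|\hat\varphi|+|\widehat{\varphi'}|$, which decays exponentially. By (F2), $g=g'$ almost surely.

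Therefore $g=\mathbb E[g'\mid\mathcal F_\infty,\Gamma,\varphi]=g^\infty$. The three conclusions follow as in the proof of Theorem 1. Q.E.D.
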